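# Playing against Hedge on spanning trees and matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who has one unit of penalty per round can exploit Hedge by rotating the penalty among interchangeable options. We ask whether rotation is still the worst case when the options are the spanning trees of an arbitrary network and the penalty falls on the links. We show that it is. For every Hedge parameter $\beta$, the worst loss in $T$ rounds is $T(1-\beta^{1/\sigma})/(1-\beta)+O(1)$, where $\sigma$ is the strength of the network. The adversary may visit the critical links in any cyclic order. The result holds for the bases of every matroid, and the property behind it characterizes matroids. The same formula, with arboricity in place of strength, holds when the matroid restricts the adversary instead of the player. For general penalty budgets the formula can fail for arithmetic reasons.

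## 1 Introduction

### 1.1 The game model

A player must keep a network connected and, in each round, distributes a unit bet over its spanning trees. An adversary distributes at most one unit of penalty over the links. Each tree loses the sum of the penalties of its links. If the network consists of $N$ parallel links, this is the game of Anagnostou and Lambrou [1], who name network interdiction among its applications.

We work with a matroid $M$ on a set $E$ of $n\ge2$ elements, with rank function $r$ and $r(E)\ge1$. We write $x(A)=\sum_{e\in A}x_e$, and $\mathbf 1_A$ for the indicator vector of $A$. The matroid can be placed on either side of the game.

* In the **base game** the options are the bases. The adversary chooses $\ell\ge0$ with $\ell(E)\le1$, and base $B$ loses $\ell(B)$.
* In the **element game** the options are the elements, and $M$ has no loops. The adversary chooses $\ell$ in the convex hull of the indicator vectors of independent sets, and element $e$ loses $\ell_e$.

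For a loopless matroid of rank one, both are the game of [1].

### 1.2 The player's hand

The player follows Hedge [2] with a fixed $\beta\in(0,1)$. All options start with weight 1. The bet $p$ is proportional to the weights. If the options lose $v_1,\dots,v_N\in[0,1]$, the player loses $p\cdot v$, and weight $i$ is multiplied by $\beta^{v_i}$. Throughout,

$$\eta=\ln(1/\beta),\qquad \Phi(s)=\frac{1-\beta^{s}}{1-\beta}.$$

The function $\Phi$ is increasing and strictly concave, with $\Phi(0)=0$ and $\Phi(1)=1$. We often use $\eta\ge1-\beta$.

### 1.3 Overview of previous results

The analysis of Freund and Schapire [2, 3] bounds the long-run loss per round by $\Phi(\rho)$, where $\rho$ is the value of the one-round game. The question is whether a given game attains this bound.

Anagnostou and Lambrou [1] study two options in detail. Their adversary uses a non-binary penalty to move Hedge to "ideal" weights and then rotates. For $N$ options they give the ideal weights $w_i\propto\beta^{(i-1)/N}$, which yield $\Phi(1/N)$ per round. These weights come from the symmetry of the options, which a general network lacks.

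Guo and Mu [4] determine optimal pure play against Hedge in rational $2\times2$ zero-sum games. Gravin, Peres and Sivan [5] find the leading constant of the regret of tuned Hedge for an even number of unconstrained options. For general zero-sum games, Assos, Dagan and Daskalakis [6] and Su and Vlatakis-Gkaragkounis [7] obtain, under conditions on the game, a surplus of order $\eta T$ above the value. Their general bounds do not determine the loss rate at a given $\beta$. Fan et al. [8] study the order of magnitude of Hedge's regret on combinatorial option sets.

The one-round base game was solved for graphs by Gueye, Walrand and Anantharam [9] and for matroids by Szeszlér [10]. Its value is the reciprocal of the strength [11].

### 1.4 New contributions

1. We determine the worst loss in both matroid games, for every $\beta$, up to an additive term independent of $T$ (Theorems 1 and 2). To our knowledge the exact rate was not known for spanning trees of general graphs.
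2. We show that ideal weights exist for every order of rotation and every point of the base polytope, and that only matroids have this property (Theorem 3).
3. For graphs, the ideal weights are unique, they make the rotation greedy, and a simple ascending procedure finds them (Section 6).
4. We give an arithmetic obstruction to attaining $\Phi(\rho)$ (Theorem 4). For $N$ options and a real budget $b$, it decides exactly when the bound is attained, for all but countably many $\beta$.

The main step is Lemma 3. Its analogue for $\beta\to1$ is the known existence of product weights with prescribed marginals [12]. That result comes from maximizing entropy, whereas our proof uses a fixed point. For spanning trees, our equations prescribe the determinants along a sequence of rank-one changes that multiplies the Laplacian by $\beta$. Related passages from additive to multiplicative matrix problems appear in [13], which we do not use. For the element game, the essential combinatorial input is a theorem of van den Heuvel and Thomassé [14].

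## 2 The loss maximization problem

### 2.1 Problem formulation

Both games are instances of the following problem.

**Problem 1.** Let $K\subseteq[0,1]^N$ be a nonempty compact convex set of loss vectors. Find the maximum $L_{\max}(T)$ of Hedge's cumulative loss over all sequences $v^0,\dots,v^{T-1}\in K$. □

The value of the one-round game is $\rho=\max_{v\in K}\min_i v_i$. We call the game **tight** if $\limsup_T L_{\max}(T)/T=\Phi(\rho)$.

We use two theorems of Edmonds [15]. The convex hull of the indicator vectors of the bases is

$$P(M)=\{u:\ u(A)\le r(A)\text{ for all }A\subseteq E,\ u(E)=r(E)\}.$$

For $c\ge0$, this polytope contains a point $u\le c$ if and only if $c(A)\ge r(E)-r(E\setminus A)$ for all $A$.

The value of the base game is therefore

$$\rho=\max_{A\ne\emptyset}\frac{r(E)-r(E\setminus A)}{|A|}.\tag{1}$$

Indeed, spreading the penalty evenly over a maximizing set makes every base lose at least this amount. Conversely, some random base contains each element with probability at most this amount. For a connected graph, the numerator is the number of additional components created by removing $A$, and $1/\rho$ is the strength.

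The value of the element game is the reciprocal of the fractional arboricity,

$$\rho=\min_{A\ne\emptyset}\frac{r(A)}{|A|}.\tag{2}$$

Some element of a minimizing set always loses at most this amount. Averaging the independent sets of Section 5.2 shows that the amount can be imposed on every element.

### 2.2 The solution

**Theorem 1.** In the base game, with $\rho$ given by (1), every $\beta\in(0,1)$ and every $T\ge1$ satisfy

$$\bigl|L_{\max}(T)-T\,\Phi(\rho)\bigr|\le\frac{7n^2\ln n}{1-\beta}.\tag{3}$$

Let $A$ be any inclusion-minimal maximizer in (1), with any cyclic order. The lower bound is achieved by an initial adjustment, independent of $T$ and with at most $n$ non-binary rounds, followed by a rotation of the unit penalty through $A$ in that order.

**Theorem 2.** In the element game, (3) holds with $\rho$ given by (2). The lower bound is achieved by an initial adjustment followed by a periodic sequence of independent sets, whose period is the denominator of $\rho$.

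Both are proved in Section 5.

## 3 First results

### 3.1 An upper bound

The following is the argument of [2], with its slack recorded for later use. For a bet $p$ and $v\in K$, put

$$d(p,v)=\log_\beta\sum_i p_i\beta^{v_i},\qquad \delta(p,v)=\Phi(\rho)+\Phi'(\rho)\bigl(d(p,v)-\rho\bigr)-p\cdot v .$$

Thus a round multiplies the total weight by $\beta^{d(p,v)}$. If $v$ is binary, then

$$p\cdot v=\Phi(d(p,v)).\tag{4}$$

**Lemma 1.** We have $\delta(p,v)\ge0$. Equality holds exactly when $d(p,v)=\rho$ and $v_i\in\{0,1\}$ for all $i$ with $p_i>0$. Every play satisfies

$$\sum_{t<T}p^t\cdot v^t+\sum_{t<T}\delta(p^t,v^t)\le T\,\Phi(\rho)+\frac{\ln N}{1-\beta}.$$

*Proof.* On $[0,1]$ we have $\beta^s\le1-(1-\beta)s$, with equality only at the endpoints. Hence $p\cdot v\le\Phi(d(p,v))$. Since $\Phi$ lies below its tangent at $\rho$ and touches it only there, the claims on $\delta$ follow.

By convexity of $K$, some option has cumulative loss at most $\rho T$. The total weight starts at $N$ and ends at $\beta^{\rho T}$ or more, so

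$$\sum_{t<T}d(p^t,v^t)\le\rho T+\frac{\ln N}{\eta}.$$

Now sum the definition of $\delta$ and use $\Phi'(\rho)=\eta\beta^\rho/(1-\beta)$. □

Since $N\le2^n$ in both matroid games, this proves the upper bounds in (3).

### 3.2 Initial observations on the expected solution

To match Lemma 1, the adversary should use binary penalties and shrink the total weight by the same factor $\beta^\rho$ in every round. A correct factor on average is not enough.

**Example 1.** *Uniform matroids.* Let the bases be all $k$-subsets of $\{1,\dots,n\}$, and suppose that element $e$ has accumulated the penalty $(e-1)/n$. A unit penalty on element 1 produces a cyclic permutation of these numbers, each increased by $1/n$. The total weight shrinks by $\beta^{k/n}$, and the argument repeats. For $k=1$ these are the ideal weights of [1]. □

**Example 2.** *A network without this symmetry.* Join two nodes by a path with links 1, 2, a path with links 3, 4, and a direct link 5. Here $\rho=3/5$. With link weights $z_e$, the total weight of the eight spanning trees is

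$$(z_1+z_2)(z_3+z_4)z_5+z_1z_2(z_3+z_4)+z_3z_4(z_1+z_2).$$

Put $\theta=\beta^{1/5}$ and

$$z=\Bigl(1,\ \theta^2,\ \theta,\ \theta^3,\ \theta^4\,\frac{1+\theta+\theta^2}{1+\theta^2}\Bigr).$$

The total is $\theta^3(1+\theta^2)(1+\theta+\theta^2+\theta^3+\theta^4)$. Substitution shows that multiplying $z_1,\dots,z_5$ in turn by $\beta$ multiplies the total by $\theta^3$ each time. The player thus loses $\Phi(3/5)$ in every round, about $0.6266$ for $\beta=0.8$. □

The next section shows that such weights exist in general.

## 4 Rotating schemes

### 4.1 The losses of one cycle

Number the elements $1,\dots,n$ in the order of rotation. If they have accumulated the penalties $x\in\mathbb R^E$, the bet in the base game is

$$\mu_x(B)=\frac{\beta^{x(B)}}{Z(x)},\qquad Z(x)=\sum_B\beta^{x(B)}.$$

Let $p_e(x)$ be the probability under $\mu_x$ that the base contains $e$. Adding a constant to all coordinates of $x$ leaves $\mu_x$ unchanged. In particular, a full cycle restores the bet.

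Write $\mathbf 1_{<e}$ and $\mathbf 1_{\le e}$ for the indicators of the initial segments of the order, and define

$$\Delta_e(x)=\log_\beta Z(x+\mathbf 1_{\le e})-\log_\beta Z(x+\mathbf 1_{<e}).$$

By (4) and by telescoping,

$$p_e(x+\mathbf 1_{<e})=\Phi(\Delta_e(x)),\qquad \sum_{e\in E}\Delta_e(x)=r(E).\tag{5}$$

The first quantity is the loss in the round in which $e$ is penalized. We want to prescribe the vector $\Delta(x)$.

### 4.2 Widely separated penalties

If the elements of a set $A$ have been penalized much less than the others, Hedge nearly plays two independent games, on the restriction $M|A$ and on the contraction $M/A$. Let $p^A_e(x)$ denote the marginals for the direct sum of these matroids. Its bases are the bases of $M$ with $|B\cap A|=r(A)$.

**Lemma 2.** Suppose $x_f-x_e\ge g$ whenever $e\in A$ and $f\notin A$. Then

$$|p_e(x)-p_e^A(x)|\le\frac{n^2\beta^g}{4}\quad(e\in E),\qquad \Bigl|\sum_{e\in A}\Delta_e(x)-r(A)\Bigr|\le\frac{n^3\beta^{g-2}}{4}.$$

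*Proof.* Let $B$ be a base with $|B\cap A|<r(A)$. Choose $e\in A\setminus B$ such that $(B\cap A)+e$ is independent. The circuit in $B+e$ must contain some $f\notin A$. Then $B'=B+e-f$ is a base, and $\mu_x(B)\le\beta^g\mu_x(B')$.

Each $B'$ arises from at most $|A|\,|E\setminus A|\le n^2/4$ bases $B$. So the event $|B\cap A|<r(A)$ has probability at most $n^2\beta^g/4$. Conditioning on its complement gives the marginals $p^A$, which proves the first inequality.

For the second, the vector $x+\mathbf 1_{<e}$ satisfies the hypothesis with $g-1$ in place of $g$. Since $\Phi'\ge\beta$ on $[0,1]$, equation (5) gives

$$\bigl|\Delta_e(x)-\Phi^{-1}\bigl(p^A_e(x+\mathbf 1_{<e})\bigr)\bigr|\le\frac{n^2\beta^{g-2}}{4}.$$

For $e\in A$, the marginal $p_e^A$ is that of $M|A$ and depends only on the coordinates in $A$. By (5) for $M|A$ with the induced order, the terms $\Phi^{-1}(p^A_e(x+\mathbf 1_{<e}))$ sum to $r(A)$ over $e\in A$. □

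### 4.3 Existence of ideal weights

**Lemma 3.** Let $0<\gamma\le1$. Suppose that $u(E)=r(E)$ and that $u(A)\le r(A)-\gamma$ for every nonempty proper $A\subset E$. Put

$$g=2+\frac{\ln(n^3/\gamma)}{\eta},\qquad R=(n-1)g.$$

Then, for every order of $E$, there is $x\in[0,R]^E$ with $\Delta(x)=u$.

*Proof.* Map $x\in[0,R]^E$ to $x+\Delta(x)-u$, with each coordinate truncated to $[0,R]$. This is a continuous map of the cube into itself, so by Brouwer's theorem it has a fixed point $x$. At this point,

$$x_e<R\ \Rightarrow\ \Delta_e(x)\le u_e,\qquad\quad x_e>0\ \Rightarrow\ \Delta_e(x)\ge u_e.\tag{6}$$

Suppose $\Delta(x)\ne u$. The two vectors have the same sum, so their difference has both a negative and a positive coordinate. By (6), some coordinate of $x$ equals $0$ and another equals $R$.

Hence two consecutive values among the sorted coordinates of $x$ differ by at least $g$. Let $A$ be the set of elements below this gap. It is nonempty and proper, and $x_e<R$ on $A$. By (6),

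$$\sum_{e\in A}\Delta_e(x)\le u(A)\le r(A)-\gamma .$$

Lemma 2 shows that the same sum is at least $r(A)-\gamma/4$, a contradiction. □

### 4.4 Only matroids allow every order

Let $\mathcal B$ be any nonempty family of subsets of $E$ of equal size, with set $B$ losing $\ell(B)$ as before. Start Hedge from an arbitrary distribution $\mu$ on $\mathcal B$, possibly with zero entries, and rotate the unit penalty through $E$. A cycle again restores the bet. Let $\lambda_e(\mu)$ be the loss in the round in which $e$ is penalized.

**Theorem 3.** Fix $\beta\in(0,1)$. The following are equivalent.

(a) $\mathcal B$ is the family of bases of a matroid.

(b) For every order of $E$ and every $u\in\operatorname{conv}\{\mathbf 1_B:B\in\mathcal B\}$, there is $\mu$ with $\lambda_e(\mu)=\Phi(u_e)$ for all $e$.

*Proof.* Assume (a), and use induction on $|E|$, allowing rank zero. A single element is a loop or a coloop, and the claim is immediate.

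If $u(A)<r(A)$ for all nonempty proper $A$, apply Lemma 3 and (5). Otherwise $u(A)=r(A)$ for such a set $A$. The restrictions of $u$ then lie in $P(M|A)$ and $P(M/A)$. Take the distributions given by induction for the induced orders, and let $\mu$ be their product. A penalty on one part leaves the other factor unchanged, so $\mu$ has the required losses.

Now assume (b). We first prove the following claim.

> If $B,B'\in\mathcal B$ and $e,f$ are distinct elements of $B\setminus B'$, then some $C\in\mathcal B$ satisfies $B\cap B'\subseteq C\subseteq B\cup B'$, $f\in C$ and $e\notin C$.

Apply (b) to $u=(\mathbf 1_B+\mathbf 1_{B'})/2$ and an order beginning with $e,f$. Hedge never changes the support of $\mu$. Elements of $B\cap B'$ give loss 1, and elements outside $B\cup B'$ give loss 0. So every set in the support lies between $B\cap B'$ and $B\cup B'$.

Suppose that each set in the support that contains $f$ also contains $e$. Then $\lambda_f$ is at most the marginal of $e$ just after $e$ has been penalized. Since $\lambda_e=\Phi(1/2)\in(0,1)$, this gives

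$$\lambda_f\le\frac{\beta\lambda_e}{1-(1-\beta)\lambda_e}<\lambda_e .$$

This contradicts $\lambda_f=\Phi(1/2)$ and proves the claim.

We deduce the exchange axiom: for $e\in B\setminus B'$ there is $h\in B'\setminus B$ with $B-e+h\in\mathcal B$. Use induction on $|B\setminus B'|$. If this number is 1, then $B'$ itself has the required form. Otherwise choose $f$ and $C$ as in the claim. Then $e\in B\setminus C$, $|B\setminus C|<|B\setminus B'|$ and $C\setminus B\subseteq B'\setminus B$. The induction hypothesis for $B,C$ finishes the proof. □

## 5 Entering the rotational phase

### 5.1 The base game

*Proof of Theorem 1.* Only the lower bound remains. Let $A$ be an inclusion-minimal maximizer in (1), and let $M'=M/(E\setminus A)$, with rank function $r'$. Then $r'(A)=\rho|A|$.

For a nonempty proper subset $X\subset A$, minimality applied to $A\setminus X$ gives

$$r'(X)=r'(A)-\bigl[r(E)-r(E\setminus(A\setminus X))\bigr]>\rho|A|-\rho|A\setminus X|=\rho|X|.$$

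The difference $r'(X)-\rho|X|$ is a multiple of $1/|A|$. So Lemma 3 applies to $M'$ with all $u_e=\rho$ and $\gamma=1/|A|$. It gives $x\in\mathbb R^A$ such that the rotation in $M'$ inflicts exactly $\Phi(\rho)$ in every round, and

$$0\le x_e\le(n-1)\Bigl(2+\frac{4\ln n}{\eta}\Bigr).$$

If $|A|=1$, then $\rho=1$ and $x=0$ has these properties.

The adversary first gives each $e\in A$ the cumulative penalty $x_e$, using $\lfloor x_e\rfloor$ unit penalties and at most one fractional penalty. This takes at most

$$T_0=n(n-1)\Bigl(2+\frac{4\ln n}{\eta}\Bigr)+n$$

rounds. The adversary then rotates through $A$.

During cycle $j=0,1,\dots$, every element of $A$ has accumulated at least $j$, and every other element has accumulated nothing. Apply Lemma 2 to the set $E\setminus A$. It shows that each round of this cycle inflicts at least $\Phi(\rho)-\min\{1,n^2\beta^j/4\}$. Splitting the sum over $j$ at $\lceil2\ln n/\eta\rceil$, we find that the total shortfall from $T\Phi(\rho)$ is at most

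$$T_0+n\Bigl(\frac{2\ln n}{\eta}+1+\frac1{4(1-\beta)}\Bigr)\le\frac{2n^2+4n^2\ln n}{1-\beta}\le\frac{7n^2\ln n}{1-\beta}.\qquad\square$$

### 5.2 The element game

We use the following result.

**Theorem (van den Heuvel and Thomassé [14, Theorem 2.1], with equal weights).** Let $M$ be loopless, and let $k,m$ be positive integers with $k|X|\le m\,r(X)$ for all $X\subseteq E$. Then $E$ can be partitioned into possibly empty classes $E_j$, $j\in\mathbb Z_m$, such that every set $S_t=E_t\cup E_{t-1}\cup\dots\cup E_{t-k+1}$ is independent.

*Proof of Theorem 2.* Write $\rho=k/m$ in lowest terms and take such a partition. We first show that no class is empty.

Let $A$ be a minimizer in (2). Then $\sum_{t\in\mathbb Z_m}|S_t\cap A|=k|A|=m\,r(A)$, and no term exceeds $r(A)$. So all terms are equal. Comparing consecutive terms gives $|E_t\cap A|=|E_{t-k}\cap A|$. Since $k$ and $m$ are coprime, every class contains $|A|/m>0$ elements of $A$. In particular, $m\le n$.

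In round $t$ of the rotation the adversary penalizes $S_t$. Give class $E_j$ the *age* $s=(t-j)\bmod m$, so that it is penalized exactly when $s<k$. Define

$$a_s=\beta^{\min(s,k)-\rho s}\qquad(0\le s\le m).$$

Then $a_m=a_0$ and

$$\beta^{\mathbf 1[s<k]}\,a_s=\beta^\rho a_{s+1}.$$

Suppose that the class of age $s$ has total weight $c\,a_s$ for every $s$. After one round the same holds with $c\beta^\rho$ in place of $c$. By (4), every round therefore inflicts exactly $\Phi(\rho)$.

To reach this state, give each element of the class $E_j$ of initial age $s$ the cumulative penalty

$$\min(s,k)-\rho s+\frac{\ln|E_j|}{\eta}\in\Bigl[0,\ \frac n4+\frac{\ln n}{\eta}\Bigr].$$

Singletons are independent, so this takes at most $n(n/4+\ln n/\eta+1)$ rounds. That number is smaller than the right side of (3). □

## 6 The special case of spanning trees

For a graph, the minor $M'$ of Section 5.1 is obtained by contracting the links outside $A$. Cunningham's algorithm [11] computes $\rho$ in polynomial time. Contracting the links one at a time, whenever this leaves $\rho$ unchanged, yields a minimal $A$.

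In this section we work in the contracted graph, so that $E=A$, and assume it has at least two links. Its marginals are computed by the matrix-tree theorem. Distinct links of a weighted random spanning tree are negatively correlated [16, Chapter 4]. Thus $p_e$, and hence $\Delta_e$, is nondecreasing in $x_f$ for $f\ne e$. The arguments below are familiar from markets with gross substitutes [17].

**Lemma 4.** Fix an order of the links.

(a) The solution of $\Delta(x)=\rho\mathbf 1_E$ is unique up to an additive constant.

(b) The rotation from this solution is greedy: it always penalizes a link of largest marginal.

(c) Let $\varepsilon>0$. Start at $x=0$ and, while some link has $\Delta_e(x)>\rho+\varepsilon$, increase that $x_e$ by $\varepsilon$. With $R$ as in Lemma 3 for $\gamma=1/n$, this procedure stays in $[0,R]^E$ and stops within $nR/\varepsilon$ steps.

*Proof.* (a) Let $x,y$ be solutions. Shift $y$ so that $y\le x$, with equality exactly on a nonempty set $X$. Suppose $X\ne E$.

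For small $s\ge0$, the vector $x-s\mathbf 1_{E\setminus X}$ lies between $y$ and $x$. Monotonicity gives $\Delta_e(x-s\mathbf 1_{E\setminus X})=\rho$ for $e\in X$. These functions are analytic in $s$, so the equality holds for all real $s$. Letting $s\to-\infty$, Lemma 2 gives $\rho|X|=r(X)$. This contradicts the strict inequality of Section 5.1.

(b) Between two penalties on a link, its marginal does not decrease. At the moment of each penalty it equals $\Phi(\rho)$. Hence no marginal ever exceeds $\Phi(\rho)$.

(c) Let $x^*\in[0,R]^E$ be a solution. We show that $x\le x^*$ throughout. We have

$$\left|\frac{\partial\Delta_e}{\partial x_e}\right|=\bigl|p_e(x+\mathbf 1_{\le e})-p_e(x+\mathbf 1_{<e})\bigr|\le1 .$$

Suppose $x\le x^*$ and $x_e+\varepsilon>x^*_e$. Raising $x_e$ to $x_e^*$ changes $\Delta_e$ by at most $\varepsilon$. By monotonicity, the resulting value is at most $\Delta_e(x^*)=\rho$. So $\Delta_e(x)\le\rho+\varepsilon$, and $e$ is not selected. □

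Take $\varepsilon=1/(n^2T)$. When the procedure stops, (5) and $\rho\ge1/n$ give

$$\Delta_e(x)\ge\rho-n\varepsilon\ge(1-1/T)\rho .$$

By concavity, $\Phi(\Delta_e(x))\ge(1-1/T)\Phi(\rho)$. Using this $x$ in Section 5.1 therefore costs the adversary at most one further unit over the whole game. The number of determinant evaluations is polynomial in $n$, $T$ and $1/\eta$.

## 7 Further examples: games that are not tight

Tightness is a strong restriction on a game.

**Theorem 4.** If an instance of Problem 1 with $N$ options is tight, then $\rho$ is rational and $\beta^\rho$ has degree at most $N$ over the field $\mathbb Q(\beta)$.

*Proof.* By Lemma 1, there are arbitrarily long plays whose total slack $\sum_t\delta(p^t,v^t)$ is $o(T)$. For each $s$, one of them contains $s$ consecutive rounds of total slack less than $1/s$.

The update and $\delta$ are continuous on the product of the closed simplex and $K$. A diagonal subsequence therefore gives an initial bet $q$ and an infinite play with zero slack in every round. By the equality case of Lemma 1, there are nonnegative integers $k_i(t)$ such that

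$$\sum_{i:\,q_i>0}q_i\,\beta^{k_i(t)}=\beta^{\rho t}\qquad(t=0,1,2,\dots).\tag{7}$$

All powers of $\beta^\rho$ thus lie in the $\mathbb Q(\beta)$-span of at most $N$ numbers. This proves the degree bound.

Now divide (7) by $\beta^{\lfloor\rho t\rfloor}$. The result belongs to the set of sums $\sum_{q_i>0}q_iy_i$ with $y_i\in\{0\}\cup\beta^{\mathbb Z}$ and $y_i\le1/q_i$. This set is countable and compact. If $\rho$ were irrational, it would contain a dense subset of $[\beta,1]$, and hence the whole interval. This is impossible. □

Call $\beta$ **ordinary** if it is transcendental, or rational and not a perfect power of a rational number. The values $0.1$, $0.5$ and $0.8$ are ordinary. For such $\beta$, the polynomial $X^m-\beta$ is irreducible over $\mathbb Q(\beta)$ [18, Theorem VI.9.1]. So $\beta^{k/m}$ has degree $m$ when $k$ and $m$ are coprime.

**Example 3.** *A family that is not a matroid.* Let the options be $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{4,5\}$, with a unit budget on the five elements. The value is $2/5$, as shown by equal penalties and by the bet $(1,1,1,2)/5$. There are only four options. For ordinary $\beta$, every adversary therefore falls short of $T\Phi(2/5)$ by an amount linear in $T$. □

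We can now settle tightness for the game of [1] with an arbitrary budget.

**Corollary.** Let $\beta$ be ordinary, let $0<b\le N$, and let $K=\{v\in[0,1]^N:\sum_iv_i\le b\}$. The game is tight if and only if $b/N$ is a fraction with denominator at most $N$.

*Proof.* Here $\rho=b/N$, and necessity is Theorem 4. Conversely, let $\rho=k/m$ in lowest terms with $m\le N$, so that $b\ge1$.

On $m$ of the options, run the rotation of Section 5.2 for the uniform matroid of rank $k$. Give each remaining option the penalty $\rho$ in every round. This uses the budget $k+(N-m)\rho=b$. Both groups shrink by $\beta^\rho$ per round, so their shares of the bet stay constant.

A preliminary phase of $O(\sqrt T)$ rounds sets the ideal weights in the first group and reduces the share of the second to $O(\beta^{\sqrt T})$. The total loss is then $T\Phi(\rho)-o(T)$. □

**Example 4.** For five options and $\beta=0.8$, the tight budgets are exactly

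$$1,\ \tfrac54,\ \tfrac53,\ 2,\ \tfrac52,\ 3,\ \tfrac{10}3,\ \tfrac{15}4,\ 4,\ 5 .\qquad\square$$

The proof of Theorem 4 also shows that the non-binary adjustment in Theorems 1 and 2 is needed. If all penalties are binary, every ratio of weights is an integer power of $\beta$. The limiting bet $q$ then has coordinates in $\mathbb Q(\beta)$, and (7) forces $\beta^\rho\in\mathbb Q(\beta)$. For ordinary $\beta$ and $0<\rho<1$, a purely binary adversary thus falls short by an amount linear in $T$. At most $n$ non-binary rounds remove this shortfall.

## 8 Conclusions

The pattern found in [1], an initial adjustment followed by a rotation, does not depend on the symmetry of the options. It gives Hedge's exact worst loss rate for every matroid, on either side of the game. For spanning trees, this rate depends on the network only through its strength. The freedom to prescribe both the order and the losses of a rotation is equivalent to the base exchange axiom.

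We have not determined the additive term in (3) exactly. Two other questions remain open here: whether the ideal weights are unique for matroids with positively correlated elements, and what the exact loss rate is for the budgets that are not tight.
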